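# A Short Hardness Proof for Estimating a Grid Markov Chain from Clicks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user who scans a grid of search results can be modeled by a Markov chain that is observed only when she clicks. Chierichetti, Kumar, and Raghavan showed that finding the most likely chain for a given click log is NP-hard. In their proof, all objects share a fixed click probability and a fixed stop probability, and the initial distribution is estimated along with the transitions. In this paper we (1) give a short proof of their theorem in the same setting, for all values of the two probabilities in $(0,1)$; (2) extend it to the case where these two common values are also estimated; and (3) replace the hardness result for disjoint shortest paths, on which their proof rests, by a short reduction from graph bandwidth.

**Categories and Subject Descriptors.** F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

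**General Terms.** Theory

**Keywords.** Markov chain, Click trails, Maximum likelihood, Disjoint paths, Bandwidth

## 1. INTRODUCTION

A click log records where a user clicked, but not where she looked in between. Fitting a model of her scan therefore means accounting for every route between consecutive clicks. Chierichetti, Kumar, and Raghavan [2, Theorem 3] proved that this is NP-hard on a rectangular grid, by a reduction from node-disjoint shortest paths.

The work in their proof lies in identifying the best possible likelihood. Lingering at the source of a path makes the first click more likely, but it also makes the later clicks less likely. They resolve this trade-off by summing two binomial series and optimizing a self-loop probability. For the converse, they derive four conditions for optimality with the help of a layered family of reachable sets. We show that the trade-off can be removed from the instance.

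**The model.** The user walks on the slots of a grid according to a Markov chain. At each visit she clicks with probability $p_c$ and then stops with probability $p_s$. Given the click sequences of many users, we seek the initial distribution and transition probabilities that make them most likely.

**Our contributions.** We pad the log with one-click trails, so that every slot is the first click of some trail. The likelihood then splits into a factor for the first clicks and a factor for the second clicks, and each has a one-line upper bound. The second bound is tight only if disjoint shortest paths exist. The padding ensures that the first bound can then be met as well, whichever paths are used. Thus the two factors never compete, and the converse takes a few lines.

This proves the theorem for all fixed $p_c,p_s\in(0,1)$, with trails of at most two clicks (Section 4.1). A reader who grants the hardness of disjoint shortest paths, as [2] does, can stop there. Section 4.2 shows that the same construction works when the common values $p_c,p_s$ are estimated too. Section 5 proves the hardness of disjoint shortest paths on the grid directly, so that the only complexity result we need is the NP-hardness of graph bandwidth.

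**Scope of the result.** Two features are shared with the original proof.

(i) Initial distribution: The hardness proof in [2] treats the initial distribution as part of the solution, and so does ours. We also allow it to be given in the input. Neither proof addresses scans that must start at the top-left slot, which is the default elsewhere in [2].

(ii) Exact optimization: Both proofs concern the exact maximum. We make no claim about approximation.

## 2. RELATED WORK

The relevant work concerns partially observed Markov chains and disjoint paths in grids.

The model and the theorem are due to Chierichetti et al. [2]. We keep three of their ideas: reducing from disjoint shortest paths, making the ends of the paths absorbing, and using the arithmetic mean-geometric mean (AM-GM) inequality. The padding, and the separate bounds that it permits, are what we add. We know of no other proof of the theorem. It is standard that a chain observed at random times is governed by a power series in its transition matrix; see Barsotti et al. [1]. The linear equation by which we choose the initial distribution is the usual balance equation for discounted occupation measures [8].

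Gonzalez and Serena [4] proved that the node-disjoint shortest paths problem is NP-hard on the grid; this is the result cited in [2]. Katz et al. [5] reduce 3-Partition to the closely related problem of drawing a matching with monotone paths on the grid. They exploit the fact that only a limited number of paths fit between two grid points, and our Section 5 uses the same principle. Klemz and Rote [6] prove hardness when the paths need not follow grid lines. Bundles of parallel paths steered through terminals on a line also appear in the work of Chuzhoy et al. [3] on disjoint paths that need not be shortest. We have not seen the reduction from bandwidth elsewhere.

## 3. MODEL AND PROBLEMS

Consider an $n\times m$ grid with $N=nm$ slots, where $n$ and $m$ are given in unary. A *model* consists of an initial distribution $\xi$ on the slots and a stochastic matrix $P$ whose positive entries lie on grid edges or self-loops. A scan starts at a slot drawn from $\xi$. At each visit the user clicks with probability $p_c$ and then, independently, stops with probability $p_s$. If she does not stop, she moves according to $P$. The *trail* of a scan is its sequence of clicked slots. A log may contain the same trail several times, and its *likelihood* is the product of the probabilities of its trails.

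**Definition 1 (Model estimation problem).** *Given a grid and a log of trails, find a model of maximum likelihood. In the threshold version, decide whether some model has likelihood at least a given rational number.*

**Definition 2 (Routing problem).** *Given a grid and $r\ge1$ pairs $(s_1,t_1),\dots,(s_r,t_r)$ made of $2r$ distinct slots, decide whether there are node-disjoint paths $\pi_1,\dots,\pi_r$ such that $\pi_i$ is a shortest path from $s_i$ to $t_i$.*

We call $s_i$ a *source* and $t_i$ a *sink*, and write $d_i$ for their Manhattan distance.

We need the probabilities of trails with one or two clicks. Let $p_c,p_s\in(0,1)$, and let $q=(1-p_c)(1-p_s)$ be the probability that a visit has neither a click nor a stop. Treating distributions as row vectors, define

$$
\mu=(1-q)\sum_{a\ge0}q^a\,\xi P^a=(1-q)\,\xi\,(I-qP)^{-1},
\qquad
K=(1-q)\sum_{k\ge1}q^{k-1}P^k .
$$

Note that $\mu$ is a probability distribution on the slots.

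The probability $\eta$ that a given click is the last one satisfies $\eta=p_s+q\eta$, so $\eta=p_s/(1-q)$. A scan has its only click at time $a\ge0$ with probability $q^ap_c\,\eta$. It has its only clicks at times $a$ and $a+k$, for $k\ge1$, with probability $q^ap_c\,(1-p_s)q^{k-1}p_c\,\eta$. These events are independent of the moves. Summing over $a$ and $k$ gives

$$
\Pr[(z)]=A\,\mu(z),\qquad \Pr[(z,z')]=AB\,\mu(z)\,K(z,z'),
\tag{1}
$$

where $A=p_cp_s/(1-q)^2$ and $B=p_c(1-p_s)/(1-q)$ do not depend on the model.

## 4. MODEL ESTIMATION PROBLEM

We prove the theorem in Section 4.1 and treat two variants in Section 4.2.

### 4.1 Hardness

**THEOREM 3.** *For all fixed $p_c,p_s\in(0,1)$, the model estimation problem on the grid, in which both $\xi$ and $P$ are estimated, is NP-hard, even if each trail has at most two clicks. For rational $p_c,p_s$, so is its threshold version.*

PROOF. We reduce from the routing problem, which is NP-hard (see Lemma 5).

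Let $\lambda=q/(1-q)$ and fix an integer $W\ge\lambda$. Give each sink the weight $w(z)=W$ and every other slot the weight $w(z)=1$. The log contains the trail $(s_i,t_i)$ for each $i$, together with as many one-click trails as are needed for *exactly $w(z)$ trails to begin at each slot $z$*. It has $T=\sum_z w(z)\le WN$ trails. By (1), its likelihood is

$$
L=A^TB^r\,\prod_z\mu(z)^{w(z)}\,\prod_{i=1}^rK(s_i,t_i).
$$

We bound the two products separately. The $T$ numbers obtained by listing each $\mu(z)/w(z)$ exactly $w(z)$ times sum to 1. By the AM-GM inequality,

$$
\prod_z\mu(z)^{w(z)}\le\prod_z\left(\frac{w(z)}{T}\right)^{w(z)},
\tag{2}
$$

with equality if $\mu=w/T$. Next, $P^k(s_i,t_i)=0$ for $k<d_i$, so

$$
K(s_i,t_i)\le(1-q)\sum_{k\ge d_i}q^{k-1}=q^{d_i-1},
\tag{3}
$$

with equality if and only if $P^k(s_i,t_i)=1$ for all $k\ge d_i$. Hence, with $D=\sum_i(d_i-1)$,

$$
L\le L^*:=A^TB^rq^D\prod_z\left(\frac{w(z)}{T}\right)^{w(z)}.
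$$

We show that $L^*$ is attained if and only if the pairs can be routed.

Suppose that disjoint shortest paths exist. Let $P$ move deterministically along each path, and let the sinks and all unused slots be absorbing. Then (3) is tight. One step of $P$ shifts the unit weights along each path, so each source loses one unit and each sink gains one. That is, $wP=w-\Delta$, where $\Delta$ is $+1$ on the sources, $-1$ on the sinks, and $0$ elsewhere. Put

$$
\xi=(w+\lambda\Delta)/T. \tag{4}
$$

Its entries sum to 1, and they are nonnegative since $W\ge\lambda$. Now

$$
w(I-qP)=(1-q)w+q\Delta=(1-q)\,T\xi ,
$$

which says that $\mu=w/T$. So (2) is tight as well, and $L=L^*$.

Conversely, suppose that $L=L^*$. Then (3) is tight for every $i$. Let $\pi_i$ be any walk of $d_i$ steps from $s_i$ to $t_i$ that has positive probability; it is a shortest path. The chain started at $s_i$ reaches each slot $z$ of $\pi_i$ with positive probability, and it is surely at $t_i$ from time $d_i$ on. Therefore $P^k(z,t_i)=1$ for all large $k$. This cannot hold for two different sinks, so no slot lies on two paths.

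A model of maximum likelihood thus decides the routing instance: find such walks $\pi_i$ by breadth-first search, and accept if they exist and are disjoint. For rational $p_c,p_s$, the number $L^*$ has polynomially many bits and serves as the threshold. $\square$

The version of the routing problem quoted in [2] also admits pairs with $s_i=t_i$. Setting $d_i=1$ for such a pair and routing it along its self-loop leaves the proof unchanged.

### 4.2 Two variants

The general problem posed in [2, Definition 2] also asks for the click and stop probabilities, which their proof holds fixed. The explicit form of $L^*$ lets us release them. As in that proof, every slot holds the same object.

**COROLLARY 4.** *The threshold version of the model estimation problem on the grid is NP-hard also*

*(a) for fixed rational $p_c,p_s\in(0,1)$, when $\xi$ is given in the input;*

*(b) when the common values $p_c,p_s\in[0,1]$ are estimated together with $\xi$ and $P$.*

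PROOF. For (a), observe that the distribution (4) does not depend on the paths, so the reduction can supply it.

For (b), use the routing instances of Lemma 5, in which every $d_i\ge2$, and take $W=3(r+D)$. If $p_c$ or $p_s$ is 0 or 1, the trail $(s_1,t_1)$ has probability zero, so we may assume that both lie in $(0,1)$. The bound $L\le L^*$ and the converse above did not use $W\ge\lambda$. It therefore suffices to find rational values of $p_c,p_s$ that maximize $L^*$ and satisfy $\lambda\le W$; the maximum is then our threshold.

Put $\alpha=p_c/(1-q)$ and $\beta=B$. The map $(p_c,p_s)\mapsto(\alpha,\beta)$ is a bijection onto the region $0<\beta<\alpha<1$, with inverse $p_c=(\alpha-\beta)/(1-\beta)$ and $p_s=1-\beta/\alpha$. We have $A=\alpha(1-\beta)$ and $q=\beta(1-\alpha)/(\alpha(1-\beta))$, so

$$
A^TB^rq^D=\alpha^{T-D}(1-\alpha)^D\;\beta^{r+D}(1-\beta)^{T-D}.
$$

This is largest at $\alpha=1-D/T$ and $\beta=(r+D)/(T+r)$. Since $T\ge W$ and $D>0$, this point satisfies $0<\beta\le\frac13$ and $\frac23\le\alpha<1$, so it lies in the region. There $q\le\beta/\alpha\le\frac12$, and hence $\lambda\le1\le W$. $\square$

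## 5. ROUTING PROBLEM

The routing problem is known to be NP-hard [4]. In this section we give a short proof, starting from the *bandwidth* problem: given a graph $(V,E)$ with $h$ vertices and an integer $1\le b\le h$, is there a bijection $f:V\to\{1,\dots,h\}$ with $|f(u)-f(v)|\le b$ for every edge $uv$? Papadimitriou [7] showed that this is NP-complete.

Each vertex will become a long monotone curve. Disjoint curves have a fixed order, which plays the role of $f$. For each edge, the curves ranked between its two ends must pass through a gap of $b-1$ slots.

**LEMMA 5.** *The routing problem is NP-hard, even if all sources and sinks lie on the main diagonal of a square grid.*

PROOF. Given a bandwidth instance with $E\ne\emptyset$, we form a word over $V$ and a blank symbol $\circ$. Let

- $\Omega_V$ be the concatenation of the blocks $v\,v\,\circ^{h}$, one for each vertex $v$;
- $\Omega_E$ be the concatenation of the blocks $u\,u\,\circ^{b-1}\,v\,v\,\circ^{h}$, one for each edge $uv$.

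Write $\Omega_V\Omega_E\Omega_V$ on the diagonal slots $(0,0),(1,1),\dots$ of a square grid that just contains it. The side of the grid is $O(h^3)$. Call each factor $vv$ a *double* of $v$. For every two successive doubles of the same vertex, pair the second slot of the earlier double with the first slot of the later one. No slot is used twice.

Suppose that $f$ has bandwidth at most $b$. If successive non-blank letters $u,v$ occupy positions $a<a'$, then

$$
|f(u)-f(v)|\le a'-a .
$$

Indeed, either $u=v$, or $uv$ is an edge and $a'-a=b$, or $a'-a=h+1$. For each non-blank letter $v$ at position $a$, mark the point $(a-f(v),\,a+f(v))$. By the inequality, both coordinates of the marked points are nondecreasing. So they all lie on one path $\gamma$ in $\mathbb Z^2$ with steps $(1,0)$ and $(0,1)$.

The translates $\gamma_v=\gamma+(f(v),-f(v))$ are pairwise disjoint, because $\gamma$ meets each line $x+y=\tau$ at most once. Moreover, $\gamma_v$ visits every slot labeled $v$. Its pieces between paired slots are monotone, so they are shortest paths and stay inside the grid. These pieces route all the pairs.

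Conversely, suppose that the pairs are routed, and draw the paths in the plane. Join the paths of each vertex $v$ into one curve $C_v$ by bridging each double of $v$ in $\Omega_E$ with a diagonal segment. The interior of a bridge lies inside a grid cell, so the curves are pairwise disjoint. Each curve runs from the first copy of $\Omega_V$ to the second, and $x+y$ strictly increases along it. By continuity, the curves therefore cross all the lines $x+y=\tau$ that meet $\Omega_E$ in the same order. Let $f(v)$ be the rank of $C_v$ in this order.

Consider the block of an edge $uv$. Its second $u$ is at some slot $(a,a)\in C_u$, and its first $v$ is at $(a+b,a+b)\in C_v$. A curve ranked strictly between $C_u$ and $C_v$ is on one side of the diagonal when $x+y=2a$, and on the other side when $x+y=2(a+b)$. So it meets the diagonal strictly between these two slots. There is no bridge there, and grid edges meet the diagonal only at slots, so the curve uses one of the $b-1$ blank slots. Different curves use different slots. Hence $|f(u)-f(v)|-1\le b-1$, and $f$ has bandwidth at most $b$. $\square$

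## 6. CONCLUSIONS

Once the log is padded with one-click trails, the hardness of model estimation on the grid follows from the AM-GM inequality, a geometric series, and one linear identity. The underlying routing problem in turn encodes graph bandwidth directly. The padding relies on being able to spread the initial distribution over the grid, so scans with a single prescribed starting slot would need a further argument. The approximability of the log-likelihood is another natural question.
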